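# Settling Time of Stochastic Sub-Gradient Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying and Sayed showed that a network running the diffusion sub-gradient strategy with constant step-size $\mu$ lowers its excess risk to $O(\mu)$ at an exponential rate. This tells when the error becomes small. It does not tell how long the iterates need to settle into a steady-state distribution and lose track of their starting point. We determine the order of this time for each individual risk, under an excitation condition met by LASSO and SVM learning with Gaussian features. If $D_\mu$ is the diameter of the set on which the aggregate risk is within $\mu$ of its minimum, the settling time is $\Theta(1+D_\mu^2/\mu^2)$. The result holds on every strongly connected network and requires no smoothness. It implies that exponential smoothing removes fluctuations at the usual statistical rate, uniformly in $\mu$. We also show that the constant in the upper bound must grow exponentially with the number of agents, even when all agents share one strongly convex risk in two dimensions.

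## I. Introduction and Review of [1]

Following their single-agent study [2], Ying and Sayed [1] considered $N$ agents that seek the minimizer $w^\star\in\mathbb R^M$ of
$$J(w)=\sum_{k=1}^N q_kJ_k(w),\qquad q_k>0,\quad \sum_kq_k=1 .$$
The risks $J_k$ need not be differentiable. Each agent forms an approximate sub-gradient $\widehat g_k$ from streaming data, and the network runs
$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu_k\,\widehat g_k(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_{\ell}a_{\ell k}\boldsymbol\psi_{\ell,i}. \tag{1}$$
The matrix $A=[a_{\ell k}]$ is primitive and left-stochastic. Its Perron vector $p$ satisfies $Ap=p$ and $\sum_kp_k=1$, and the step-sizes are $\mu_k=\mu q_k/p_k$. The output of agent $k$ is the smoothed iterate
$$\bar{\boldsymbol w}_{k,i}=\frac1{S_i}\sum_{j=0}^i\theta^{i-j}\boldsymbol w_{k,j},\qquad S_i=\sum_{j=0}^i\theta^{j}. \tag{2}$$

### A. Data Model and Assumptions

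**Assumption 1.** Each $J_k:\mathbb R^M\to\mathbb R$ is convex, and $J$ is $\eta$-strongly convex.

**Assumption 2.** Given the past, the vectors $\widehat g_k(\boldsymbol w_{k,i-1})$ are independent across agents. The law of each is a fixed Borel function of $w=\boldsymbol w_{k,i-1}$, with
$$g_k(w):=\mathbb E\,\widehat g_k(w)\in\partial J_k(w),\qquad \mathbb E\|\widehat g_k(w)\|^2\le G^2\big(1+\|w-w^\star\|^2\big). \tag{3}$$

The first part of Assumption 2 holds for independent streams of i.i.d. data. The bound in (3) follows from the affine-Lipschitz and gradient-noise conditions of [1].

Under those conditions, with every $J_k$ strongly convex, the main conclusion of [1] is
$$\limsup_{i\to\infty}\ \sum_kq_k\big(\mathbb EJ_k(\bar{\boldsymbol w}_{k,i})-J_k(w^\star)\big)\le O(\mu). \tag{4}$$
For $\theta=\alpha$ the transient decays as $\alpha^i$, where $\alpha=1-\Theta(\mu)$ is set by the strong-convexity parameters.

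### B. Interpretation of Result

It is natural to read (4) as convergence to steady state at rate $\alpha^i$. Three points qualify this reading.

1. Bound (4) controls the size of the error. The distribution of the iterates may still fail to converge, as in Example 3 below.
2. For smooth losses, the recursion is a contraction, and one argument gives both a small error and convergence in distribution. A sub-gradient step is discontinuous. It can separate two arbitrarily close points by a distance of order $\mu$, which is also the size of the noise.
3. The benefit of the smoothing step (2) depends on how quickly the iterates decorrelate. Bound (4) gives no information on this.

### C. This Work

We ask which feature of a given non-smooth risk determines the time to steady state. The answer is the diameter of the $O(\mu)$ risk neighborhood of the minimizer.

For smooth losses, contraction to a steady state is known for one agent [3] and for networks [4]. Altschuler and Talwar [5] found the worst-case order of the mixing time for smooth convex functions with Gaussian noise.

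Less is known without smoothness. Yu et al. [6] proved that a single agent has a unique steady state when its noise has an everywhere positive density component. Their convergence is geometric, with a rate whose dependence on $\mu$ is not quantified. Bravo, Flores-Mella and Guzmán [7] treated convex $L$-Lipschitz functions with Gaussian perturbations of standard deviation $s$ per step. Their divergence bound contains a term of order $(\mu L/s)^2\sum_{t\le i}1/t$. This term is harmless for the Langevin scaling $s=\sqrt{2\mu}$. For gradient noise, $s$ is proportional to $\mu$, and the term does not shrink with the step-size.

We obtain upper and lower bounds of the same order for each risk. To our knowledge, these are new even for one agent. The closest analogue is the Poincaré inequality for log-concave measures [8], which controls the continuous Langevin diffusion. It does not apply here, because (1) is not reversible and its steady state is unknown.

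Our proof adapts the growth and stacked-covering argument of Krylov and Safonov [9], [10]. The main difficulty is that the sub-gradients are as large as the noise, so the drift cannot be treated as a perturbation. We absorb the drift into the measure used for the covering. The required density estimate comes from a transport computation, related to the one used for Langevin sampling in [11]. The contraction step in Appendix A follows [12], and Appendix E uses perturbed test functions [13].

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $B(a,r)$ for a closed ball, $|S|$ for the volume of a set, and $\mathbf 1$ for the all-ones vector. The total variation distance $\|\cdot\|_{\rm TV}$ takes values in $[0,1]$. The network state is $\boldsymbol{\mathcal W}_i={\rm col}\{\boldsymbol w_{1,i},\dots,\boldsymbol w_{N,i}\}$. Boldface for random quantities is dropped in the appendices.

## II. Problem Formulation: Time to Steady State

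### A. Excitation Condition

Near the optimum, the data should be able to push the network slightly in any direction.

**Assumption 3.** There are $\varrho,\tau\in(0,1)$ and vectors $g_k^\circ$ with $\sum_kq_kg_k^\circ=0$ such that, as measures,
$$\text{law of }\widehat g_k(w)\ \ge\ \varrho\cdot{\rm Uniform}\big(B(g_k^\circ,\tau)\big)\qquad\text{whenever }\|w-w^\star\|\le\tau. \tag{5}$$

Additive Gaussian noise of any positive variance satisfies (5) with $g_k^\circ=0$. The condition also admits bounded noise and noise whose law is discontinuous in $w$.

We call a constant *structural* if it depends only on $M,A,q,\eta,G,\varrho,\tau$. Such a constant does not depend on $\mu$ or on any other feature of the risks. Unless stated otherwise, $c$ and $C$ denote positive structural constants that may change from line to line.

### B. Settling Time

Define
$$\mathcal L_\mu=\{w:\ J(w)\le J(w^\star)+\mu\},\qquad D_\mu={\rm diam}\,\mathcal L_\mu. \tag{6}$$
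A *steady state* is an invariant probability law $\Pi$ of the Markov chain $\boldsymbol{\mathcal W}_i$. Start all agents from a common point of $\mathcal L_\mu$, so that the transient described by (4) is already over. The *settling time* is
$$T_\epsilon=\min\Big\{i\ge1:\ \sup_{w\in\mathcal L_\mu}\big\|{\rm law}(\boldsymbol{\mathcal W}_i\mid\mathcal W_0=\mathbf 1\otimes w)-\Pi\big\|_{\rm TV}\le\epsilon\Big\}. \tag{7}$$

## III. Network Settling Time

**Theorem 1 (Settling time).** *Under Assumptions 1–3, there is a structural $\mu_0>0$ such that, for $\mu\le\mu_0$, recursion (1) has a unique steady state $\Pi$. For every $\epsilon\in(0,1/4]$,*
$$c\left(1+\frac{D_\mu^2}{\mu^2}\right)\ \le\ T_\epsilon\ \le\ \frac{C\log(1/\epsilon)}{\epsilon^2}\left(1+\frac{D_\mu^2}{\mu^2}\right). \tag{8}$$

*Proof.* See Appendix A. ∎

Strong convexity gives $D_\mu^2\le8\mu/\eta$, so the settling time is always $O(1/\mu)$. At this slowest order, convergence is exponential from every initial state. Let
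$$\omega(\mathcal W)=1+\|\mathcal W-\mathbf 1\otimes w^\star\|/\sqrt\mu .$$

**Theorem 2 (Arbitrary initial conditions).** *In the setting of Theorem 1, for every $\mathcal W_0$ and every Borel function $f$ with $|f|\le\omega$,*
$$\Big|\mathbb Ef(\boldsymbol{\mathcal W}_i)-\int f\,d\Pi\Big|\le C\,\omega(\mathcal W_0)\,e^{-c\mu i}. \tag{9}$$

*Proof.* See Appendix A. ∎

**Corollary 1 (Smoothed iterates).** *Let $w_k^\infty$ be the mean of agent $k$ under $\Pi$. For every $\theta\in(0,1)$ and every $\mathcal W_0$,*
$$\limsup_{i\to\infty}\ \mathbb E\|\bar{\boldsymbol w}_{k,i}-w_k^\infty\|^2\le C(1-\theta). \tag{10}$$

*Proof.* See Appendix D. ∎

The constants above depend on the network. The next result shows that this dependence can be severe.

**Theorem 3 (Cost of cooperation).** *There are absolute constants $\sigma,\epsilon_0,c>0$ and risks $J^{(\mu)}$ on $\mathbb R^2$, $0<\mu\le1$, with the following properties. The risks are $\frac18$-strongly convex, and their sub-gradients are affine-Lipschitz with absolute constants. Suppose that all agents have risk $J^{(\mu)}$, weights $q_k=1/N$, and independent additive gradient noise $\mathcal N(0,\sigma^2I_2)$. Then, for every primitive doubly stochastic $A$ with all $a_{kk}\ge1-\epsilon_0$,*
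$$\liminf_{\mu\to0}\ \mu\,T_{1/4}\ \ge\ c\,e^{cN}. \tag{11}$$

*Proof.* See Appendix E. ∎

### A. Interpretation of Results

1. The ratio $D_\mu/\mu$ is the length of $\mathcal L_\mu$ measured in steps. By (8), the network settles in the time that a random walk needs to cover this length. The number and arrangement of the kinks affect the order only through $D_\mu$.
2. Suppose $J(w)-J(w^\star)$ is of order $\|w-w^\star\|^a$ near $w^\star$, with $1\le a\le2$. Then $T_\epsilon=\Theta(\mu^{2/a-2})$. At a sharp minimum, where $a=1$, the settling time stays bounded as $\mu\to0$.
3. By (10), a smoothing window of $n=1/(1-\theta)$ samples leaves a fluctuation of mean square $O(1/n)$ around a deterministic point. The constant is independent of $\mu$.
4. Weights as in Theorem 3 exist on every connected undirected graph. An isolated agent with the same risk settles in $C/\mu$ iterations, with $C$ absolute, by Theorem 1. With a Lipschitz gradient, two runs of the network driven by the same noise would approach each other by a factor $1-\mu\eta$ per iteration, for every $N$. The slowdown in (11) is therefore a joint effect of cooperation and non-smoothness.

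The risk in Theorem 3 varies with $\mu$ inside a fixed class. That theorem concerns the best constants that can hold uniformly over the class.

## IV. Examples

**Example 1 (Multi-agent LASSO).** As in [1], let
$$J_k(w)=\tfrac12\mathbb E(\boldsymbol\gamma_k-\boldsymbol h_k^{\sf T}w)^2+\delta\|w\|_1,\qquad \boldsymbol\gamma_k=\boldsymbol h_k^{\sf T}w_k^o+\boldsymbol n_k .$$
Here $\boldsymbol h_k\sim\mathcal N(0,\sigma_{h,k}^2I)$, and $\boldsymbol n_k$ is independent Gaussian noise of positive variance. The update direction is $\widehat g_k=-\boldsymbol h_k\boldsymbol e+\delta\,{\rm sgn}(w)$, where $\boldsymbol e=\boldsymbol\gamma_k-\boldsymbol h_k^{\sf T}w$.

The pair $(\boldsymbol h_k,\boldsymbol e)$ has a positive density $f_w$, jointly continuous in $w$ and its arguments. The density of $\boldsymbol h_k\boldsymbol e$ at $y$ is at least $\int_1^2t^{-M}f_w(y/t,t)\,dt$. This is bounded below for bounded $y$ and $w$, so (5) holds with $g_k^\circ=0$.

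Put
$$\eta=\sum_kq_k\sigma_{h,k}^2,\qquad \Delta=\Big(\delta-\Big\|\sum_kq_k\sigma_{h,k}^2w_k^o\Big\|_\infty\Big)_+ .$$
Then $J(w)-J(w^\star)\ge\Delta\|w-w^\star\|+\frac\eta2\|w-w^\star\|^2$. Equality holds on a ray from $w^\star$ along a coordinate that attains the maximum norm. Hence $D_\mu^2$ is within absolute factors of $\mu^2/(\Delta^2+\eta\mu)$, and
$$T_\epsilon=\Theta\Big(1+\frac1{\Delta^2+\eta\mu}\Big). \tag{12}$$
The time is of order $1/\mu$ whenever $w^\star\neq0$. It falls to a constant as $\delta$ moves past the value at which $w^\star$ vanishes. □

**Example 2 (Multi-agent SVM).** Let $\boldsymbol y_k=\boldsymbol\gamma_k\boldsymbol h_k$ have a positive continuous density and a finite second moment. The update direction is $\widehat g_k(w)=\rho w-\boldsymbol y_k\mathbb I[\boldsymbol y_k^{\sf T}w\le1]$, which is discontinuous in $w$.

Set $\bar y_k=\mathbb E\,\boldsymbol y_k\mathbb I[\boldsymbol y_k^{\sf T}w^\star\le1]$ and $g_k^\circ=\rho w^\star-\bar y_k=\nabla J_k(w^\star)$. Then $\sum_kq_kg_k^\circ=0$ and $\bar y_k^{\sf T}w^\star<1$. For $w$ near $w^\star$ and $\boldsymbol y_k$ near $\bar y_k$, the indicator therefore equals one. This gives (5), so Theorems 1 and 2 apply. □

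**Example 3 (Lack of excitation).** Assumption 3 cannot be replaced by the mere existence of a noise density. Give all agents the scalar risk obtained from (24) below by setting $u=0$. Take $q=p$ and noise uniform on $[-1,1]$.

In the variable $v=w/\mu$, and for $|v|\le24$, the adaptation step returns $12$, $0$ or $-3$, plus noise. The three cases are $v<-\frac32$, $-\frac32<v<6$ and $v>6$. On any network, agents that all start in $[-1,1]$ remain there. Agents that all start in $[11,13]$ alternate forever between that interval and $[-4,-2]$. □

## V. Conclusion

Under excitation, a sub-gradient network settles in $\Theta(1+D_\mu^2/\mu^2)$ iterations. The time scale $1/(1-\alpha)$ suggested by the risk bound can differ from this in both directions. It is too long by a power of $\mu$ at sharp minima, and it can be too short by a factor exponential in $N$. Our upper constants are not optimized, and their exact dependence on $M$ and $N$ is not determined here.

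## Appendix A: Proof of Theorems 1 and 2

**Change of variables.** Assume $\mu\le1$. Let $X_t=(\mathcal W_t-\mathbf 1\otimes w^\star)/\mu$, with blocks $X^k_t$ and transition kernel $P$. Set
$$F_k(x)=\frac{J_k(w^\star+\mu x)-J_k(w^\star)}{\mu},\qquad F=\sum_kq_kF_k,\qquad R_0=1+\frac{D_\mu}\mu .$$
Viewed as a function of $x$, the vector $g_k$ is a sub-gradient of $F_k$. Assumption 1 and $F(0)=0$ give
$$F(x)\ge\tfrac{\mu\eta}2\|x\|^2,\qquad \|x\|\le R_0\max\{1,F(x)\},\qquad R_0^2\le C/\mu. \tag{13}$$

As in [1], split a state into its centroid $x=\sum_kp_kX^k$ and its disagreement $\check X=X-\mathbf 1\otimes x$. Let
$$\mathcal A=A\otimes I,\qquad \mathcal U={\rm diag}\{q_k/p_k\}\otimes I,\qquad \mathcal B=(A^{\sf T}-\mathbf 1p^{\sf T})\otimes I .$$
With a prime marking the next iterate, (1) reads $X'=\mathcal A^{\sf T}(X-\mathcal U\widehat g)$. Equivalently,
$$x'=x-\sum_kq_k\widehat g_k,\qquad \check X'=\mathcal B(\check X-\mathcal U\widehat g). \tag{14}$$
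The spectral radius of $\mathcal B$ is below one. Hence there are a Euclidean norm $\|\cdot\|_*$ and a number $\zeta<1$ with $\|\mathcal BY\|_*\le\zeta\|Y\|_*$ for all $Y$.

Let $\bar g=\sum_kq_kg_k(X^k)$. The sub-gradient inequalities at $X^k$ and at $x$ give, for every $y$,
$$\bar g^{\sf T}(y-x)\le F(y)-F(x)+\sum_kq_k\big(g_k(X^k)-g_k(x)\big)^{\sf T}\check X^k. \tag{15}$$

**Drift.** Let $V_z(X)=\|x-z\|^2+\|\check X\|_*^2$. By (3), (14), (15) and Young's inequality,
$$PV_z\le V_z+2F(z)-2F(x)-2c\|\check X\|_*^2+C(1+\mu^2\|X\|^2).$$
By (13), $\mu^2\|X\|^2\le C\mu\big(F(x)+\|\check X\|_*^2\big)$. Thus, for small $\mu$,
$$PV_z\le V_z+2F(z)-F(x)-c\|\check X\|_*^2+C. \tag{16}$$
The function $V=V_0$ is comparable to $\|X\|^2$. The first two bounds in (13) now yield
$$PV\le(1-\mu\eta/2)V+C,\qquad PV\le V-c\|X\|/R_0+C. \tag{17}$$

The key estimate is the following lemma, proved in Appendix B.

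**Lemma 1 (Overlap).** *There are structural $c_0\in(0,1)$ and $C_0\geq1$ such that, for small $\mu$, the following holds. If $R_0\le R\le c_0/\mu$ and $T=\lceil C_0R^2\rceil$, then*
$$\|P^T(X,\cdot)-P^T(Y,\cdot)\|_{\rm TV}\le1-c_0\qquad\text{for all }\|X\|,\|Y\|\le R .$$

**Proof of Theorem 2.** Let $\Omega=\sqrt{\mu V}$. By (17) and Jensen's inequality, there is a structural $b$ with $P^t\Omega\le(1-\mu\eta/2)^{t/2}\Omega+b$ for all $t$.

Take $R=C/\sqrt\mu$ and $T=\lceil C_0R^2\rceil$. For large enough $C$, we have $R\ge R_0$ and $P^T\Omega\le\Omega/2+b$, and $\Omega(X)\le8b$ implies $\|X\|\le R$. Lemma 1 applies once $\mu$ is small.

With $\beta=c_0/(4b)$, define $\|\nu\|_\beta=\int(\frac12+\beta\Omega)\,d|\nu|$. For $X\ne Y$, put $\Sigma=\Omega(X)+\Omega(Y)$. Then $\|\delta_X-\delta_Y\|_\beta=1+\beta\Sigma$, and
$$\|(\delta_X-\delta_Y)P^T\|_\beta\le\begin{cases}1-c_0/2+\beta\Sigma/2,&\Sigma\le8b,\\ 1+3\beta\Sigma/4,&\Sigma>8b.\end{cases}$$
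In both cases the bound is at most $(1-c)(1+\beta\Sigma)$. By the Jordan decomposition, $P^T$ is a strict contraction on the complete space of laws with finite first moment.

Its fixed point $\Pi$ is invariant for $P$, since $\Pi P$ is also a fixed point. Moreover, $\int\Omega\,d\Pi\le2b$. Writing $i=jT+l$ with $0\le l<T$, we obtain
$$\|\delta_XP^i-\Pi\|_\beta\le(1-c)^j\|\delta_XP^l-\Pi\|_\beta\le C(1-c)^j\big(1+\Omega(X)\big).$$
Since $T\le C/\mu$, this is (9). Convergence from every point gives uniqueness among all laws. ∎

Apply the first bound in (17), pass to the limit in $P^t\min\{V,n\}$, and let $n\to\infty$. This gives $\int V\,d\Pi\le C/\mu$. Integrating the second bound then gives $\int\|X\|\,d\Pi\le CR_0$.

**Proof of Theorem 1, upper bound.** Let $R=bR_0$, with a new parameter $b\ge1$, and let $T=\lceil C_0R^2\rceil$. Couple a chain started at $\mathbf 1\otimes z$, where $F(z)\le1$, with a stationary chain, as follows.

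- If either chain lies outside $B(0,R)$, both take one independent step.
- If both lie inside, run a block of $T$ steps with maximally coupled endpoints.
- After a successful block, the chains move together.

Each chain has kernel $P$. Let $n$ be even. Summing (17) gives $\sum_{t<nT}\mathbb E\|X_t\|\le CR_0nT$ for the first chain, and the same bound holds for the stationary one. Except with probability $C/b$, at most $nT/2$ single steps therefore occur before time $nT$. In that case, chains that have not merged have failed at least $n/2$ blocks.

The distance at time $nT$ is thus at most $C/b+(1-c_0)^{n/2}$. Choosing $b$ of order $1/\epsilon$ and $n$ of order $\log(1/\epsilon)$ gives (8). The requirement $R\le c_0/\mu$ holds when $\mu\le c\epsilon^2$. For larger $\mu$, (9) gives $T_\epsilon\le C\log(1/\epsilon)/\mu$, which also suffices.

**Proof of Theorem 1, lower bound.** Choose $z_1,z_2\in\{F\le1\}$ at distance $D=D_\mu/\mu$. By (16), the chain started at $\mathbf 1\otimes z_j$ satisfies $\mathbb E\|x_t-z_j\|^2\le Ct$. For $t\le cD^2$, it has $\|x_t-z_j\|<D/2$ with probability at least $0.9$. The two laws are then at distance at least $0.8$, so they cannot both be within $1/4$ of $\Pi$. Together with $T_\epsilon\ge1$, this proves the bound. ∎

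## Appendix B: Proof of Lemma 1

**Step 1: Reduction to bounded sub-gradients.** Replace $F_k(x)$ by $\inf_y\{F_k(y)+2G\|x-y\|\}$. This function is convex and Lipschitz. On $B(0,\tau/\mu)$ it agrees with $F_k$ and has $g_k$ as a sub-gradient, because $\|g_k\|\le2G$ there.

Outside that ball, draw $\widehat g_k$ from the uniform law in (5) with probability $\varrho$. Otherwise, give it the value that makes its mean the least-norm sub-gradient. Conditions (3) and (5) imply $\|g_k^\circ\|\le C$, so the modified model has $\mathbb E\|\widehat g_k\|^2\le C$ and satisfies (5) everywhere. If $c_0<\tau$, the minimum of $F$ and the set $\{F\le1\}$ are unchanged.

The two models can be run identically until $\|X_t\|>\tau/\mu$. By (17), $V(X_t)+C(T-t)$ is a nonnegative supermartingale for the original model. An exit by time $T$ therefore has probability at most $C\mu^2(R^2+T)$.

It suffices to prove, for the modified model and every $R\ge R_0$, that the distance is at most $1-c$ at some time $T\le C_0R^2$. The distance does not increase with time, and a small $c_0$ absorbs the exit probabilities. We use the modified model here and in Appendix C.

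**Step 2: A local estimate.** We claim that there are laws $\nu_y$, supported in $B(\mathbf 1\otimes y,C)$, with the following property. For every $b$ there are $n_b$ and $c_{b,n}>0$ such that
$$P^n(X,\cdot)\ge c_{b,n}\,\nu_y\qquad\text{if }n\ge n_b\text{ and }\|X-\mathbf 1\otimes y\|\le b. \tag{18}$$

With probability $\varrho^{Nn}$, all draws during $n$ steps come from the uniform component. They then equal $g^\circ+\tau\xi$, where the blocks of $\xi$ are independent and uniform on the unit ball. Let $X^\circ$ solve $X^\circ=\mathcal B(X^\circ-\mathcal Ug^\circ)$. Since $\sum_kq_kg_k^\circ=0$, the vector $Z=X-\mathbf 1\otimes y-X^\circ$ obeys
$$Z'=\mathcal A^{\sf T}(Z-\tau\mathcal U\xi).$$

Let $z_0$ be the centroid of $Z_0$. Using $\tau\mathcal U\xi=\mathbf 1\otimes z_0/(n-1)$ for $n-1$ steps gives $Z_{n-1}=\mathcal B^{n-1}Z_0$. For large $n$, this vector is small and the required blocks of $\xi$ have norm at most $1/2$. All sufficiently close draws also give a small $Z_{n-1}$, and their probability is bounded below in terms of $b$ and $n$.

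Given such a $Z_{n-1}$, the vector $Z_{n-1}-\tau\mathcal U\xi$ has a density bounded below on a fixed small ball around zero. Let $\nu_y$ be the image of the uniform law on that ball under $Z\mapsto\mathbf 1\otimes y+X^\circ+\mathcal A^{\sf T}Z$. This proves (18).

**Step 3: A growth lemma.** Fix a Borel function $f$ with values in $[0,1]$, and let $u(t,X)=P^{-t}f(X)$ for integers $t\le0$. For a structural constant $H$ specified below, define
$$\Gamma_\lambda=\{(t,y):\ t\le0,\ u(t,X)\ge\lambda\text{ for all }X\text{ with }\|X-\mathbf 1\otimes y\|<H\}.$$
The time sections of this set are closed.

Let $\pi$ be the probability law on $\mathbb R^M$ with density proportional to $e^{-F}$. Let $m$ be the product of counting measure on $\mathbb Z$ with $\pi$. Since $F(y/2)\le F(y)/2$, we have $\int e^{-F/2}\le2^M\int e^{-F}$. Consequently,
$$\pi(F>L)\le2^Me^{-L/2}. \tag{19}$$
For integers $r\geq1$, define the cube and the cylinder
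$$K_r(z)=z+[-r,r]^M,\qquad Q_r(s,z)=\{t\in\mathbb Z:|t-s|\le r^2\}\times K_r(z).$$

**Lemma 2 (Growth).** *There are structural constants $\delta_0\in(0,1)$ and $H$, with $H$ larger than the support radius of $\nu_y$, such that the following holds. For every $L\ge2$ there are an integer $r_L$ and a number $c_L>0$, depending only on $L$ and the structural parameters. If $r\ge r_L$, $F(z)\le L$ and*
$$m\big(\Gamma_\lambda\cap Q_r(s,z)\big)\ge(1-\delta_0)\,m\big(Q_r(s,z)\big), \tag{20}$$
*then $u(t_0,X)\ge c_L\lambda$ whenever $2r^2\le s-t_0\le Lr^2$ and $\|X-\mathbf 1\otimes z\|\le Lr$.*

The proof is in Appendix C. When (20) holds, we say that $\Gamma_\lambda$ *fills* the cylinder.

**Step 4: Choice of constants.** Fix the following structural numbers, in order:

- $\varepsilon=2^{-M-1}\delta_0/3$;
- an integer $n\ge3$ with $1+3\varepsilon\ge(1+2\varepsilon)\big(1+\frac3{n-2}\big)$;
- $\vartheta_j=2+j(n+1)$, and an integer $j_*$ with $(1+\varepsilon)^{j_*}>4\vartheta_{j_*}$;
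- $L\ge\max\{4n,\ H+2\sqrt{NM}\}$ such that (19) gives $\vartheta_{j_*}\pi(F>L)\le\varepsilon/4$;
- $L'=\max\{\vartheta_{j_*}+2,\ 1+\sqrt NL\}$.

Apply (18) with $b=H+\sqrt{NM}\,r_L$, and put $n_*=n_b+r_L^2$. For some structural $c_1>0$,
$$(t,y)\in\Gamma_\lambda\quad\Longrightarrow\quad Q_{r_L}(t-n_*,y)\subset\Gamma_{c_1\lambda}. \tag{21}$$
Enlarging $R$ by a structural factor, we may assume that it is an integer with $R\ge r_L,r_{L'}$ and $R^2\ge n_*,n_H$.

For $-2R^2\le t<-R^2$ and any $y$, one of $u(t+n_H,\cdot)$ and $1-u(t+n_H,\cdot)$ has $\nu_y$-mean at least $1/2$. Let $\lambda_0=c_{H,n_H}/2$. By (18), the sets $\Gamma_{\lambda_0}$ for $f$ and for $1-f$ cover this time slab. Replacing $f$ by $1-f$ if needed, we may assume that $\Gamma_{\lambda_0}$ has measure at least $R^2/2$ in the slab.

Define
$$\lambda_j=(c_1c_L)^j\lambda_0,\qquad E_j=\Gamma_{\lambda_j}\cap\big([-\vartheta_jR^2,-1]\times\{F\le L\}\big).$$
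Then $m(E_0)\ge R^2/4$ and $m(E_j)\le\vartheta_jR^2$.

**Step 5: Covering.** Let $j<j_*$ and $m(E_j)\ge R^2/4$. Let $E_j^-$ be $E_j$ shifted $n_*$ steps into the past. Suppose that $\Gamma_{c_1\lambda_j}$ fills no cylinder of radius $R$ centered in $E_j^-$. We show that $m(E_{j+1})\ge(1+\varepsilon)m(E_j)$.

By (21), the cylinder of radius $r_L$ around each point of $E_j^-$ is filled. Each point therefore has a radius $r\in(r_L,R]$ for which $Q_{r-1}$ is filled and $Q_r$ is not.

Select among these cylinders $Q_r$ greedily, always taking a largest one whose center is not yet covered. The selected centers are separated and lie in a bounded set, so finitely many cylinders cover $E_j^-$. No point lies in more than $2^{M+1}$ of them. Otherwise two centers would lie in the same orthant around that point, and the earlier cylinder would contain the later center.

Each selected cylinder has more than a fraction $\delta_0$ of its measure outside $\Gamma_{c_1\lambda_j}$, and hence outside $E_j^-$. Their union thus has measure at least $(1+3\varepsilon)m(E_j)$.

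To each selected cylinder $Q_r(s,z)$ attach the *stack*
$$[s-nr^2,\ s-2r^2]\times K_r(z).$$
Lemma 2, applied with radius $r-1\geq r/2$, places the stack inside $\Gamma_{\lambda_{j+1}}$. Its times lie in $[-\vartheta_{j+1}R^2,-1]$.

Fix $y$, and consider a maximal interval of $l$ consecutive times covered by stacks above $y$. Every stack in this interval has $(n-2)r^2\le l$. The corresponding cylinders therefore lie, above $y$, in the same interval extended forward by $3l/(n-2)$. Summing over intervals and integrating against $\pi$ gives
$$m(\text{union of cylinders})\le\Big(1+\frac3{n-2}\Big)\,m(\text{union of stacks}).$$
After discarding the part where $F>L$, we obtain
$$m(E_{j+1})\ge(1+2\varepsilon)m(E_j)-\varepsilon R^2/4\ge(1+\varepsilon)m(E_j).$$

**Step 6: Conclusion.** By the choice of $j_*$, this growth cannot occur at every $j<j_*$. Hence, for some $j<j_*$, the set $\Gamma_{c_1\lambda_j}$ fills a cylinder $Q_R(s,z)$ with $-\vartheta_{j_*}R^2\le s<0$ and $F(z)\le L$. In particular, $\|z\|\le LR$.

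Apply Lemma 2 with $L'$ and $t_0=-T$, where $T=(\vartheta_{j_*}+2)R^2$. It gives $P^Tf(X)\ge c$ for all $\|X\|\le R$. The oscillation of $P^Tf$ on this ball is therefore at most $1-c$. This conclusion is unaffected by exchanging $f$ and $1-f$, and $f$ was arbitrary. ∎

## Appendix C: Proof of Lemma 2

In this appendix, $C$ and $c$ do not depend on $L$. We take $\kappa\ge L^2$ large in terms of $L$, and then $r_L\ge\kappa$ large in terms of $\kappa$. Write $K=K_r(z)$ and $I=\{t:|t-s|\le r^2\}$. Define
$$\phi(y)=\frac\kappa r\,{\rm dist}(y,K),\qquad m_*=\min(F+\phi)\in[0,L],\qquad \Phi=F+\phi-m_* .$$
The function $\Phi$ is convex, nonnegative and $C$-Lipschitz. It satisfies $\phi\le\Phi+L$.

**Step 1: Steering toward $K$.** Start from $X_{t_0}=X$. Let $v$ be minus the least-norm sub-gradient of $\phi$ at the current centroid, so $\|v\|\le\kappa/r$.

With probability $\varrho$, agent 1 draws $g_1^\circ+\tau\xi$, where $\xi$ is uniform on the unit ball. Define a *steered* chain by multiplying the density of this $\xi$ by
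$$1-\frac{(M+2)\,v^{\sf T}\xi}{\varrho q_1\tau}.$$
For large $r_L$, this factor lies in $[\frac12,\frac32]$. Since $\mathbb E\,\xi\xi^{\sf T}=I_M/(M+2)$, steering adds exactly $v$ to the mean increment of the centroid.

Over $(L+2)r^2$ steps, the likelihood ratio has second moment at most
$$(1+C\kappa^2/r^2)^{(L+2)r^2}\le e^{C\kappa^2L}.$$
By Cauchy–Schwarz, an event of steered probability at least $1/4$ has true probability at least some $c_L>0$.

Under the true dynamics, $u(t,X_t)$ is a nonnegative martingale for $t_0\le t\le0$. By optional stopping, it suffices to show that this process reaches level $\lambda$ with steered probability at least $1/4$. All probabilities below refer to the steered chain.

Let $d_t=x_{t+1}-x_t$, and let $\mathbb E_t$ denote expectation given the past. Second moments of the draws remain bounded, so (15) gives, for every $y$,
$$(x_t-y)^{\sf T}\mathbb E_td_t+\tfrac12\mathbb E_t\|d_t\|^2\le\Phi(y)-\Phi(x_t)+C+C\|\check X_t\|. \tag{22}$$
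Also, (14) gives $\mathbb E\|\check X_{t_0+j}\|\le C+CLr\zeta^j$.

For $y=z$, the left side of (22) is the mean increment of $\frac12\|x_t-z\|^2$. Summing gives
$$\sum_{t=t_0}^{s-r^2}\mathbb E\Phi(x_t)\le CL^2r^2 .$$
Some time $t_1\in[s-2r^2,s-r^2]$ therefore has $\mathbb E\phi(x_{t_1})\le CL^2$. Since $\kappa\ge L^2$, this implies $\mathbb E\|x_{t_1}-z\|\le Cr$.

From now on, condition on the event $\|x_{t_1}-z\|\le2Cr$, which has probability at least $1/2$. Inequality (22) remains valid for $t\ge t_1$, and $\sum_{t=t_1}^{s+r^2}\mathbb E\|\check X_t\|\le Cr^2$.

**Step 2: The centroid spreads out.** The set $S=\{\Phi\le1\}$ is compact and convex, has nonempty interior, and lies in $K_{2r}(z)$. Let $W_t$ be half the squared 2-Wasserstein distance between the law of $x_t$ and the uniform law on $S$. Then $W_{t_1}\le Cr^2$.

Fix $t\in[t_1,s+r^2]$. We use a standard fact [14, Ch. 2]. For laws with finite second moments, an optimal coupling for the quadratic cost exists and is supported on the sub-differential of a convex function $\varphi$. By Rockafellar's construction, $\varphi$ can be taken as a supremum of affine functions with slopes in the support of the second law.

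Apply this to the law of $x_{t+1}$ and the uniform law on $S$. Then $\varphi$ is finite, and all its sub-gradients lie in $S$. The inequality
$$\tfrac12\|x-y\|^2\ge\big[\tfrac12\|x\|^2-\varphi(x)\big]+\big[\tfrac12\|y\|^2-\varphi^*(y)\big]$$
holds everywhere, with equality on that coupling. Hence
$$W_{t+1}-W_t\le\mathbb E\big[x_t^{\sf T}d_t+\tfrac12\|d_t\|^2-\varphi(x_{t+1})+\varphi(x_t)\big].$$

Let $\tau_0=q_1\tau$, and define
$$a_t=x_t-q_1g_1^\circ-\sum_{k\ne1}q_k\widehat g_k,\qquad \mathcal G(a)=\mathbb E\varphi(a+\tau_0\xi)-\varphi(a)\ge0,$$
where $\xi$ is uniform on the unit ball. With probability $\varrho/2$, independently of $a_t$ and the past, $x_{t+1}$ is uniform on $B(a_t,\tau_0)$. Replacing $x_{t+1}$ by $a_t$ on this event does not change its conditional mean. Jensen's inequality therefore gives, for $y\in\partial\varphi(x_t)\subset S$,
$$\mathbb E_t\varphi(x_{t+1})\ge\varphi(x_t)+y^{\sf T}\mathbb E_td_t+\tfrac\varrho2\,\mathbb E_t\mathcal G(a_t).$$
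Using (22) with this $y$, we find
$$W_{t+1}-W_t\le C+C\,\mathbb E\|\check X_t\|-\mathbb E\Phi(x_t)-\tfrac\varrho2\,\mathbb E\mathcal G(a_t). \tag{23}$$

We next bound $\mathcal G$ from below. Let $y_0\in\partial\varphi(a)$, and let $y\in\partial\varphi(b)$ with $b\in B(a,\tau_0/2)$. The function $\varphi(x)-\varphi(a)-y_0^{\sf T}(x-a)$ is nonnegative and is at least $(y-y_0)^{\sf T}(x-b)$. Averaging over $x\in B(a,\tau_0)$ gives
$$\mathcal G(a)\ge\|y-y_0\|\,\tau_0\,\mathbb E(\xi_1-\tfrac12)_+ .$$
The optimal coupling thus sends $B(a,\tau_0/2)$ into a ball of radius $C\mathcal G(a)$. It follows that
$$c\,\mathbb P\big(a_t\in B(a,\tau_0/2)\big)\le\mathbb P\big(x_{t+1}\in B(a,\tau_0/2)\big)\le C\,\mathcal G(a)^M/|S| .$$
The first inequality uses the uniform component once more.

Put $n_t(a)=|S|\,\mathbb P(a_t\in B(a,\tau_0/2))$, so that $\mathcal G(a)\ge c\,n_t(a)^{1/M}$. Sum (23) over $[t_1,s+r^2]$. For an independent time $t$ drawn uniformly from $I$, we obtain
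$$\mathbb E\Big[\Phi(x_t)+n_t(a_t)^{1/M}+\|\check X_t\|+\|a_t-x_t\|\Big]\le C .$$

Let $\mathcal E$ be the event that the bracket is at most $4C$. Then $\mathbb P(\mathcal E)\ge3/4$. Given the trajectory and $t$, draw $Y$ uniformly from $B(a_t,\tau_0/4)$. We fix the structural constant $H$ so large that, on $\mathcal E$,
$$\|X_t-\mathbf 1\otimes Y\|<H,\qquad \Phi(Y)\le H .$$
We also take $H$ larger than the support radius of $\nu_y$.

For each fixed $t$, the law of $Y$ restricted to $\mathcal E$ has density at most $C/|S|$. Indeed, this density vanishes at $y$ unless $B(y,\tau_0/4)$ contains a point $a$ with $n_t(a)\le C$. In that case $B(y,\tau_0/4)\subset B(a,\tau_0/2)$, and $a_t$ lies in the latter ball with probability at most $C/|S|$.

**Step 3: Comparison with $m$.** Let $\Gamma^t$ be the section of $\Gamma_\lambda$ at time $t$. The set $\{\Phi\le H\}$ lies in
$$K^+=z+(1+\epsilon_1)[-r,r]^M,\qquad \epsilon_1=(L+H)/\kappa,$$
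and $F\le m_*+H$ on that set. Therefore,
$$\mathbb P\big(\mathcal E,\ (t,Y)\notin\Gamma_\lambda\big)\le\frac{Ce^{m_*}}{|S|}\cdot\frac1{2r^2+1}\sum_{t\in I}\int_{K^+\setminus\Gamma^t}e^{-F}.$$
Write $Z_K=\int_Ke^{-F}$. Three estimates control the right side.

- By (20), the average of $\int_{K\setminus\Gamma^t}e^{-F}$ over $I$ is at most $\delta_0Z_K$.
- Convexity gives $F(z+(1+\epsilon_1)y)\ge F(z+y)-\epsilon_1L$. Hence $\int_{K^+}e^{-F}\le(1+\epsilon_1)^Me^{\epsilon_1L}Z_K$, which is at most $(1+\delta_0)Z_K$ for large $\kappa$.
- For $j\ge1$, the set $\{\Phi\le j\}$ lies in the $j$-fold dilation of $S$ about a minimizer of $\Phi$. Hence $e^{m_*}Z_K=\int_Ke^{-\Phi}\le C|S|$.

The probability is thus at most $C\delta_0$, with $C$ independent of $L$, $\kappa$ and $\delta_0$. Fix $\delta_0$ so that $C\delta_0\le1/4$.

With probability at least $1/2$, the event $\mathcal E$ now occurs together with $(t,Y)\in\Gamma_\lambda$. On that event, $u(t,X_t)\ge\lambda$. Removing the conditioning of Step 1 leaves probability at least $1/4$. ∎

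## Appendix D: Proof of Corollary 1

Apply (9) to the coordinates of $(w_k-w^\star)/\sqrt\mu$ and use the Markov property. For $l\ge0$,
$$\big\|\mathbb E[w_{k,j+l}\mid\mathcal W_j]-w_k^\infty\big\|\le C\sqrt\mu\,\omega(\mathcal W_j)\,e^{-c\mu l}.$$
Combining this with the case $l=0$ gives
$$\big|\mathbb E\,(w_{k,j}-w_k^\infty)^{\sf T}(w_{k,j+l}-w_k^\infty)\big|\le C\mu\,e^{-c\mu l}\,\mathbb E\,\omega(\mathcal W_j)^2 .$$
Every weight in (2) is at most $1/S_i$, and $\sum_l\mu e^{-c\mu l}\le C$. Expanding the square therefore yields
$$\mathbb E\|\bar w_{k,i}-w_k^\infty\|^2\le\frac C{S_i}\sum_{j=0}^i\frac{\theta^{i-j}}{S_i}\,\mathbb E\,\omega(\mathcal W_j)^2 .$$
By (17), $\limsup_j\mathbb E\,\omega(\mathcal W_j)^2\le C$. Since $S_i\to1/(1-\theta)$, we obtain (10). ∎

## Appendix E: Proof of Theorem 3

The risk has a slow coordinate $u$ and a fast coordinate $v$. Oscillation in $v$ reverses the average force on $u$ and creates two wells. Cooperation then divides by $N$ the variance of the noise available for crossing between them.

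In this appendix, $C$ and $c$ are absolute. Terms $O(\cdot)$ may depend on $N$ and $A$, but not on time or $\mu$.

**Step 1: The risk.** For $\Lambda\ge24$, let $\mathsf h$ be the Huber function with $\mathsf h(0)=0$ and $\mathsf h'(v)=\max\{-\Lambda,\min\{v,\Lambda\}\}$. In the coordinates $w=(\sqrt\mu\,u,\ \mu v)$, set
$$J^{(\mu)}(w)=\frac{\|w\|^2}{16}+\mu\Big[\Big(1-\frac\mu8\Big)\mathsf h(v)+\frac u4+\max\{6u-12v-18,\ 0,\ 3v-9u-18\}\Big]. \tag{24}$$
The second term is convex and Lipschitz in $w$, uniformly in $\mu\le1$. This gives the stated properties of the risks. The points $(u,v)=(\pm1,0)$ lie in $\mathcal L_\mu$, because $J^{(\mu)}/\mu$ is at most $5/16$ there and at least $-1/4$ everywhere.

Let the *label* $j\in\{1,2,3\}$ of a point be the first index attaining the maximum in (24), and use the corresponding sub-gradient. As $v$ increases, the label changes at
$$v=\min\{(u-3)/2,\ u\}\qquad\text{and}\qquad v=\max\{3u+6,\ u\}.$$
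Both thresholds are Lipschitz in $u$. The adaptation step is
$$u\mapsto u-\mu\Big(b_j+\frac u8\Big)+\sqrt\mu\,\sigma Z^{(1)},\qquad v\mapsto\psi=m_j+\Big(1-\frac\mu8\Big)\big(v-\mathsf h'(v)\big)+\sigma Z^{(2)}.$$
Here $b=(\frac{25}4,\frac14,-\frac{35}4)$, $m=(12,0,-3)$, and the $Z$'s are independent standard Gaussians.

**Step 2: A three-state chain.** Let $P_u(j,\cdot)$ be the law of the label of $(u,m_j+\sigma Z)$. Let $\pi^u$ be the invariant law of $P_u$, and put $\bar b(u)=\sum_j\pi^u_jb_j+u/8$. Write $Q$ for the Gaussian tail function, and let $\sigma\to0$.

- At $u=-1$, the thresholds are $-2$ and $3$. State 2 is left with probability at most $2Q(2/\sigma)$. Also, $P_u(3,2)=Q(1/\sigma)-Q(6/\sigma)$ and $P_u(1,3)\to1$. Balancing flows gives $\pi^u\to(0,1,0)$, so $\bar b(-1)\to\frac18$.
- At $u=1$, the thresholds are $-1$ and $9$. State 2 is left with probability at least $Q(1/\sigma)$, and is entered from either other state with probability at most $Q(2/\sigma)$. Also, $P_u(1,3)$ and $P_u(3,1)$ tend to one. Thus $\pi^u\to(\frac12,0,\frac12)$, so $\bar b(1)\to-\frac98$.

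Fix $\sigma\le1$ with $\bar b(-1)\ge\frac1{10}$ and $\bar b(1)\le-\frac1{10}$. Let $\chi$ solve the Poisson equation
$$b_j-\tfrac18=\bar b(-1)+\chi(j)-(P_{-1}\chi)(j). \tag{25}$$

**Step 3: Moments.** Start every agent at $(u,v)=(-1,0)$. Write $\langle\cdot\rangle$ for the average over agents, and let $\bar u=\langle u\rangle$ and $d_k=(|v_k|-\Lambda)_+$. Then
$$\bar u'=\bar u-\mu\beta+\sigma\sqrt{\mu/N}\,Z,\qquad \beta=\langle b_j\rangle+\bar u/8 .$$
This is a stable linear recursion with bounded forcing, so every moment of $\bar u$ is $O(1)$. The disagreement recursion (14) gives $\mathbb E\langle|u'-\bar u|\rangle=O(\sqrt\mu)$.

Since $A$ is doubly stochastic, the combination step does not increase the network average of a convex function. Using $|\psi_k|\le12+d_k+|Z_k^{(2)}|$, we get
$$\mathbb E_t\langle e^{|v'|}\rangle\le4e^{12}\big(1+e^{-\Lambda}\langle e^{|v|}\rangle\big).$$
Every moment of each $v_k$ is therefore $O(1)$. Similarly, $\mathbb E_t\psi_k^2\le(12+d_k)^2+1$ and $v_k^2\ge d_k^2+2\Lambda d_k$ give
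$$\mathbb E_t\langle v'^2\rangle-\langle v^2\rangle\le145-\Lambda\langle d\rangle. \tag{26}$$

**Step 4: The average force.** Assume $\epsilon_0\le1/2$. Condition on the past and on all current noises except $Z_k^{(2)}$. Then $u_k'$ is determined, and $v_k'$ is Gaussian with standard deviation $a_{kk}\sigma$. Its mean differs from $m_{j_k}$ by at most
$$12\epsilon_0+d_k+\sum_{\ell\ne k}a_{\ell k}|\psi_\ell| .$$
Averaged over $k$ and over the current noises, this is at most $C(\epsilon_0+\langle d\rangle)$. Because the thresholds are Lipschitz,
$$\big|\mathbb E_t\langle\chi(j')\rangle-\langle(P_{-1}\chi)(j)\rangle\big|\le C_1\big(\epsilon_0+\langle d\rangle+|\bar u+1|+e\big),\qquad e=\mathbb E_t\langle|u'-\bar u|\rangle .$$
The constant $C_1$ depends only on $\sigma$.

Let $\Xi=\langle C_1v^2/\Lambda-\chi(j)\rangle$. Combining the last bound with (25) and (26) yields
$$\beta\ge\tfrac1{10}-C\big(\epsilon_0+\Lambda^{-1}+|\bar u+1|\big)+\mathbb E_t[\Xi'-\Xi]-C_1e,$$
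where $C$ depends only on $\sigma$. Fix absolute constants $\Lambda$, $\epsilon_0$ and $r\le1/2$ such that
$$\beta\ge\tfrac1{20}+\mathbb E_t[\Xi'-\Xi]-C_1e\qquad\text{whenever }|\bar u+1|\le r. \tag{27}$$

**Step 5: The barrier.** Let $\varsigma$ be a smooth bump supported in $[-1,-1+r]$. Take it nondecreasing on the first third of this interval, equal to one on the middle third, and nonincreasing on the last third. With $\lambda=1/(10\sigma^2)$, define $f$ by
$$f(-\infty)=0,\qquad f'(u)=\mathcal Z^{-1}e^{\lambda N(u+1)}\varsigma(u),\qquad f(+\infty)=1 .$$
The normalizing constant satisfies $\mathcal Z\ge(r/6)e^{\lambda Nr/2}$. Since $\varsigma'>0$ only where $u+1\le r/3$,
$$\frac{\sigma^2}{2N}f''-\frac1{20}f'\le Ce^{-\lambda Nr/6}.$$
Taylor's formula, (27) and the moment bounds now give
$$\mathbb Ef(\bar u_{i+1})-\mathbb Ef(\bar u_i)\le C\mu e^{-\lambda Nr/6}-\mu\,\mathbb E\big[f'(\bar u_i)(\Xi_{i+1}-\Xi_i)\big]+O(\mu^{3/2}).$$

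Sum over $i<t$, and sum the middle term by parts. In $L^2$, the increments of $f'(\bar u_i)$ are $O(\sqrt\mu)$ and $\Xi_i$ is $O(1)$. Since $f(-1)=0$ and $f=1$ on $[0,\infty)$, we obtain
$$\mathbb P(\bar u_t\ge0)\le\mathbb Ef(\bar u_t)\le C\mu t\,e^{-\lambda Nr/6}+O(\mu+t\mu^{3/2}).$$
Take $t=\lfloor c\,e^{\lambda Nr/6}/\mu\rfloor$ with $c$ small. The right side is then at most $0.1$ for all small $\mu$.

The same argument applies from $(1,0)$, with $-\bar u$, $-\beta$ and $P_1$ in place of $\bar u$, $\beta$ and $P_{-1}$. We choose $\Lambda$, $\epsilon_0$ and $r$ to serve both cases. From that starting point, $\mathbb P(\bar u_t\le0)\le0.1$.

The two laws at time $t$ are thus at distance at least $0.8$. Distance to $\Pi$ does not increase with time, so $T_{1/4}>t$. This proves (11). ∎
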